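# A Short Proof That a Composite Neural Network Outperforms Its Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** A composite neural network joins frozen, pre-trained models by trainable connections. The main theorem of Yang and Chen (2019) says that, with $K$ components and $N$ samples, a single-layer composite network can reach a strictly smaller training loss than every component with probability at least $1-(K+1)/\sqrt N$. For $H$ hidden layers their bound is $(1-(K+1)/\sqrt N)^H$. We prove both statements in a few lines and raise both probabilities to one. The proof shifts the best component by its mean residual and passes it through the activation with a difference quotient. It needs no matrix inversion, concentration of measure, inverse function theorem or Taylor remainder.

## 1. Introduction

Deep learning systems are often assembled from models that someone else has trained. The weights of these components stay frozen, and only the connections between them are fitted. One expects the assembled network to fit the data better than its best part. This needs proof: a nonlinear activation may prevent the network from even reproducing a component, and there are data on which no strict improvement exists.

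Yang and Chen [1], [2] gave a probabilistic guarantee. Their argument has four stages.

1. They find the optimal linear combination of all components by inverting a Gram matrix.
2. They use the near-orthogonality of random vectors to argue that this optimum is rarely a single component.
3. They pass to nonlinear activations through the inverse function theorem and a second-order Taylor estimate.
4. They reach deep networks by asking for a new improvement at each layer.

The third stage can already be shortened with an identity approximation, such as that of Kidger and Lyons [3, Lemma 4.1], and we use this device.

Our contribution is to remove the other three stages. Beating the best component does not require the optimal combination, because correcting its bias is enough. The correction fails only when the component lies on one fixed hyperplane, so no angles need to be estimated. The same correction serves at every depth, so no probabilities need to be multiplied.

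## 2. Preliminaries

Write $[K]=\{1,\dots,K\}$ and $[K]^+=[K]\cup\{0\}$, where $K\ge1$. As in the proofs of [1], outputs are scalar, and a model is identified with the vector of its outputs on the $N$ training inputs. The components are $f_1,\dots,f_K\in\mathbb R^N$, the constant model is $f_0=\mathbf 1$, and the label vector is $y\in\mathbb R^N$. Activations and addition of scalars act coordinatewise. We use

$$
\langle u,v\rangle=\frac1N\sum_{i=1}^N u_iv_i,\qquad \|u\|^2=\langle u,u\rangle,\qquad \mathcal E(u)=\|y-u\|^2 .
$$

If $\langle y-u,v\rangle\neq0$, then expanding the square gives

$$
\mathcal E(u+sv)=\mathcal E(u)-s^2\|v\|^2<\mathcal E(u)
\qquad\text{for } s=\frac{\langle y-u,v\rangle}{\|v\|^2}. \tag{1}
$$

A **composite network** is a finite directed acyclic graph whose sources are the components, each with a path to the root. Every other node forms a weighted sum of its inputs and adds a bias. A hidden node then applies the activation $\sigma$, while the root outputs the sum itself. All these weights and biases are free. The **single-layer** network of [1] is

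$$
g=\alpha\,\sigma\Big(\theta_0+\sum_{j\in[K]}\theta_jf_j\Big)+\beta .
$$

## 3. Theoretical Analysis

We make two assumptions.

* **B1.** The activation has a nonzero derivative at some point $z_0$.
* **B2.** The labels are fixed and the components are random, with $\Pr\{f_j\in P\}=0$ for every $j\in[K]$ and every fixed affine hyperplane $P\subset\mathbb R^N$.

The components may depend on one another in any way.

These assumptions cover the setting of Yang and Chen. B1 is part of their assumption A3. Their theorems do not name a probability space, but their Lemmas 2 and 3 fix $y$ and treat a component as a randomly sampled unit vector. Their condition $K<2\sqrt N-1$ forces $N\ge2$. A hyperplane then meets the sphere in a set of surface measure zero, so B2 holds.

B2 also holds whenever each component has a density, for example when it equals $y$ plus small Gaussian noise. It survives conditioning on any event of positive probability, such as the linear independence assumed in [1]. Section 3.3 treats other readings of the probability.

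### 3.1 Single-Layer Composite Network

The following theorem contains Theorem 1 of [1].

**Theorem 1.** *Assume B1 and B2. With probability one, the single-layer network has weights for which $\mathcal E(g)<\min_{j\in[K]}\mathcal E(f_j)$.*

*Proof.* By B2, almost surely none of $f_1,\dots,f_K$ lies on the hyperplane $\{u:\langle y-u,\mathbf 1\rangle=0\}$. Let $f$ be a component of least loss. Its mean residual $b=\langle y-f,\mathbf 1\rangle$ is then nonzero. For $t\ne0$, consider the single-layer network

$$
g_t=b+\frac{\sigma(z_0+tf)-\sigma(z_0)}{t\,\sigma'(z_0)}. \tag{2}
$$

By the definition of the derivative, $g_t\to f+b$ in each of the $N$ coordinates as $t\to0$. Hence

$$
\mathcal E(g_t)\longrightarrow\mathcal E(f+b)=\mathcal E(f)-b^2<\mathcal E(f),
$$

and every sufficiently small $t\neq0$ works. ∎

Formula (2) converges equally well when $f$ is any linear combination of the components. So it also approximates the least-squares optimum used in [1], although the theorem does not need this.

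### 3.2 Complicated Composite Network

In a larger graph we keep one path and switch off everything else.

**Lemma 1.** *Assume B1. For any composite network, any $j\in[K]$ and any $a,b\in\mathbb R$, the vector $af_j+b$ is a limit of outputs of that network.*

*Proof.* We may replace $\sigma(z)$ by $(\sigma(z_0+z)-\sigma(z_0))/\sigma'(z_0)$, because the affine maps before and after each hidden node absorb the change. Thus we may assume $\sigma(0)=0$ and $\sigma'(0)=1$.

Choose a path from $f_j$ to the root. Set all weights off the path and all hidden biases to zero, and give the root the bias $b$. If the path is a single edge, give it weight $a$ and we are done. Otherwise give its first edge weight $t$, its last edge weight $a/t$, and its other edges weight $1$. The output is

$$
b+a\,\frac{\tau(tf_j)}{t},\qquad \tau=\sigma\circ\dots\circ\sigma ,
$$

with one $\sigma$ for each hidden node on the path. We have $\tau(0)=0$, and $\tau'(0)=1$ by the chain rule. So the output tends to $af_j+b$ as $t\to0$. ∎

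**Theorem 2.** *Assume B1, B2 and $y\ne\mathbf 1$. With probability one, every composite network on $f_1,\dots,f_K$, of any depth, has weights for which $\mathcal E(g)<\min_{j\in[K]^+}\mathcal E(f_j)$.*

*Proof.* By B2, almost surely

$$
\langle y-f_j,\mathbf 1\rangle\ne0\ \text{ for all } j\in[K],
\qquad\text{and}\qquad
\langle y-\mathbf 1,f_1\rangle\neq0 .
$$

Let $u$ have the least loss among $f_0,\dots,f_K$. Put $v=f_1$ if $u=f_0$, and $v=\mathbf 1$ otherwise. By (1), some $u+sv$ has smaller loss than $u$. This vector has the form $af_j+b$ with $j\in[K]$, so Lemma 1 and the continuity of $\mathcal E$ finish the proof. ∎

This gives Theorem 2 of [1]. The condition $y\neq\mathbf 1$ is the "no perfect component" assumption of [1], applied to $f_0$. That paper states the assumption only for $j\in[K]$, but its Theorem 2 also needs it for $j=0$, since nothing beats $\mathcal E(f_0)=0$. If the minimum is taken over $[K]$, our proof does not use the condition.

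### 3.3 Other Sampling Models

The proofs are now complete. Because [1] leaves the distribution implicit, we also check that the result does not rest on our reading of it. Throughout this subsection we assume B1 but not B2.

Let $u$ be the best of the models being compared. By (1) and Lemma 1, a composite network can beat $u$ unless

$$
\langle y-u,\mathbf 1\rangle=0\quad\text{and}\quad\langle y-u,u\rangle=0. \tag{3}
$$

**An arbitrary distribution.** By (3), failure implies $\langle y-f_j,f_j\rangle=0$ for some $j\in[K]^+$. This is exactly the event that the proof of [1, Lemma 4] bounds by $(K+1)/\sqrt N$. Under any distribution for which that estimate is valid, our construction therefore gives the same guarantee, with no loss from depth.

**Uniform directions and arbitrary lengths.** Let $N\ge2$ and fix $y$. Suppose only that each $f_j/\|f_j\|$, $j\in[K]$, is uniform on the unit sphere; the lengths may depend on the directions and on $y$. Both theorems still hold with probability one.

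Indeed, if a component $\ell w$ with $\ell>0$ and $\|w\|=1$ satisfies (3), then $\ell=\langle y,w\rangle$. Hence $y\ne0$ and

$$
Q(w):=\langle y,w\rangle\langle w,\mathbf 1\rangle-\langle y,\mathbf 1\rangle\|w\|^2=0 .
$$

The quadratic form $Q$ is not identically zero. If $\langle y,\mathbf 1\rangle\ne0$, evaluate it at a nonzero vector orthogonal to $\mathbf 1$. Otherwise it is a product of two nonzero linear forms. Its zero set is thus a cone of Lebesgue measure zero, which all $K$ directions almost surely avoid. The case $u=f_0$ of Theorem 2 is unchanged, since it involves only the direction of $f_1$.

**Fixed components and random labels.** By (3), failure requires the label mean $\langle y,\mathbf 1\rangle$ to equal one of $K+1$ fixed numbers. If $y$ has a density, this has probability zero. If the labels are independent fair bits, put $m=\lceil N/2\rceil$. Each value of the mean then has probability at most

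$$
2^{-N}\binom{N}{m}=\prod_{i=1}^m\frac{2i-1}{2i}\le\prod_{i=1}^m\sqrt{\frac{2i-1}{2i+1}}=\frac1{\sqrt{2m+1}}<\frac1{\sqrt N}.
$$

So the bound $1-(K+1)/\sqrt N$ holds at every depth in this discrete model too.

## 4. Numerical Example

Take $N=4$, $K=1$, $f_1=(0,0,2,2)$ and $\sigma=\tanh$.

For $y=(2,0,4,2)$ we have $\mathcal E(f_0)=3$, $\mathcal E(f_1)=2$ and $b=1$. With $z_0=0$ and $t=1/2$, the network (2) has loss $1+2(1-\tanh1)^2\approx1.11$. Its loss tends to $1$ as $t\to0$.

For $y=(1,-1,3,1)$, both equations in (3) hold at $u=f_1$. Every network output has the form $(p,p,q,q)$, with loss

$$
1+\tfrac12\big(p^2+(q-2)^2\big)\ge1=\mathcal E(f_1).
$$

So "with probability one" cannot be strengthened to "always", even when $f_0$ and $f_1$ are linearly independent and neither is perfect.

## 5. Related Work

**Composite Networks.** The theorems are due to Yang and Chen [1]. The journal version [2] follows the same argument, and we know of no other proof in the literature. Two ideas retained here appear in their work: a residual that is not orthogonal to an available direction allows an improvement, and a rescaled activation is nearly linear.

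**Bias Correction.** Splitting mean squared error into squared bias and residual variance is classical; see Mincer and Zarnowitz [4] for its use in forecasting. Granger and Ramanathan [5] advocated a constant term when combining forecasts. Igel and Oehmcke [6] observed that the residuals of a trained deep regression model need not sum to zero, and recommended correcting its output bias. Our observation is that this correction alone yields the theorems of [1].

**Identity Approximation.** The difference quotient in (2) is a standard tool. Kidger and Lyons [3, Lemma 4.1] use the same formula to carry values through layers. We need convergence at only $N$ points, which is immediate from differentiability.

**Ensemble (Stacking).** Fitting a combiner on top of trained models goes back to Wolpert [7] and Breiman [8]. Chen, Klusowski and Tan [9] prove a strict improvement in population risk for stacked nested regressions, which is a different question from the training loss studied here.

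**First-Order Improvement.** Criteria of the same kind as (1) appear in recent work on output adapters for frozen forecasters [10, Proposition 2.1] and on inserting residual blocks [11].

## 6. Conclusion

The guarantee of Yang and Chen follows from one bias correction and one derivative. In their setting it holds with probability one, for every graph and every depth.

Like the original theorems, ours assert that weights with smaller training loss exist. They do not say that gradient descent finds those weights, or that the test error falls. The statements in [1] about adding a component and about training iterations are not needed for these theorems and are not reproved here. Our proof also shows that strict improvement needs only one component, so measuring the benefit of combining several calls for a stronger baseline, such as the best affinely recalibrated component.
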